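# The Price of Implicit Acceleration: Nearly Tight Dimension-Free Gradient–Hessian Bounds for Highly Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Implicit Runge–Kutta discretizations of the Bregman Lagrangian flow have been proposed as a way to reach the rate $k^{-p}$, with $p$ arbitrary, on sufficiently smooth convex functions. Their stage equations have to be solved with gradients and Hessians. We determine, up to a doubly logarithmic factor, the best dimension-free accuracy that $N$ gradients and $J\le N$ Hessians can give. Suppose that the third derivative is $L$-Lipschitz, a minimizer lies within distance $R$ of the starting point, and the initial Hessian has norm at most $M$. We construct a deterministic implicit method with error $O(\ell LR^4N^{-4}J^{-1})$ whenever $J\ge C\ell$, where $\ell=\log\log(16N+M/(LR^2))$. Conversely, in sufficiently high dimension every method, including every randomized method, has error $\Omega(LR^4N^{-4}J^{-1})$ on some convex quartic polynomial. Hence neither further smoothness nor randomization improves these exponents, and $p=5$ is the dimension-free limit for integrators with boundedly many gradients and Hessians per step. The lower bound rests on a Gaussian masking lemma and extends to derivative oracles of every order.

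**INDEX TERMS** Implicit Runge–Kutta methods, unconstrained convex optimization, oracle complexity, randomized lower bounds.

## I. INTRODUCTION

Nesterov's accelerated gradient method [1] has a second-order ordinary differential equation (ODE) as its continuous limit [2]. The Bregman Lagrangian [3] places this ODE in a family whose solutions converge at the rate $t^{-p}$ for any $p$. Zhang *et al.* [4] discretized the family by explicit Runge–Kutta methods, and obtained rates beyond $k^{-2}$ under a flatness condition. Chen and Li [5] proposed A-stable implicit methods instead, with the aim of retaining $k^{-p}$ whenever enough derivatives of the objective are bounded.

An implicit step is a nonlinear system. It is usually solved by iterations that evaluate many gradients and reuse one Hessian [6]. The value of implicitness therefore depends on the following question. *How accurately can a sufficiently smooth convex function be minimized with $N$ gradients and $J$ Hessians?*

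For $J=N$ and a Lipschitz Hessian, the optimal deterministic rate is $N^{-7/2}$ [7]–[10]. Nesterov [11] found that second-order methods can also exploit a Lipschitz third derivative, which leads to the exponent $5$; see [9], [12]. Hessian reuse was analyzed in [13], [14]. For a Lipschitz Hessian, Zhang, Chen, Liu and Zhang [15] recently settled the deterministic problem up to logarithms. If a Hessian costs as much as $\bar d$ gradients, accuracy $\epsilon$ costs $\tilde\Theta(\bar d+\bar d^{1/7}\epsilon^{-2/7})$.

These results leave two issues for the very smooth objectives of [5]. The first is the trade-off between $N$ and $J$. The second is whether a randomized method can keep improving as the smoothness grows. The known deterministic obstruction is a quartic chain [16], and a single Hessian at a random point exposes its hidden subspace. The randomized lower bounds of [17], [18] use smoothed maxima, whose derivatives above the prescribed order are not uniformly bounded.

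This paper resolves both issues in the dimension-free setting.

1. If the third derivative is Lipschitz, an implicit method has error $O(\ell LR^4N^{-4}J^{-1})$ for $C\ell\le J\le N$ (Theorem 7). In particular, when $M\le LR^2$, the rate $N^{-4}$ needs only $O(\log\log N)$ Hessians.
2. In sufficiently high dimension, every randomized method has error $\Omega(LR^4N^{-4}J^{-1})$ on a convex quartic polynomial (Theorem 17). Moreover, the rate $N^{-4}$ requires $\Omega(\log\log N)$ Hessians (Theorem 18).
3. Theorem 17 covers oracles of every order $q\ge2$. For $q=2$ it extends the lower bound of [15] to randomized methods. For $J=N$ it gives the randomized bound $N^{-(3q+1)/2}$ without the logarithmic loss of [18], although in a much larger dimension.

The upper bound uses a quadrature along rays in which each stage controls the curvature of the preceding stage. The lower bound adds a small Gaussian polynomial to a zero-chain in the sense of [19], so that random queries reveal almost nothing about its undiscovered directions. Tracking the information about a direction planted in Gaussian noise is an idea of Simchowitz, El Alaoui and Recht [20] for matrices. We apply it to a polynomial chain that is revealed progressively.

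Section II formulates the problem. Section III presents the algorithm and its convergence, and Section IV proves the supporting lemmas. Section V contains the lower bounds, and Section VI concludes.

## II. PROBLEM FORMULATION AND PRELIMINARY

We minimize a convex function $f$ on $\mathbb R^d$ from a starting point $x_0$. A minimizer is denoted by $x^*$, and $f^*=f(x^*)$. Norms are Euclidean or the induced operator norms, and $H[h]^2=\langle Hh,h\rangle$. In Sections II–IV, all unspecified constants are absolute.

### A. FUNCTIONS AND METHODS

*Definition 1:* $\mathcal F_q(L)$ is the class of convex $C^q$ functions whose $q$-th derivative is $L$-Lipschitz.

*Definition 2:* An *$(N,J)$-method of order $q$* makes at most $N$ calls that return $f$ and $\nabla f$ at a point. It also makes at most $J$ calls that return all derivatives of order at most $q$ at a point. The calls and the output $\hat x$ are Borel functions of the earlier answers and of a random seed. All other computation is free.

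A Runge–Kutta method whose stages are computed by Newton-type iterations is a method of order $2$ in this sense, whatever its order as an integrator.

*Assumption 3:* $f\in\mathcal F_3(L)$, $\|x_0-x^*\|\le R$ and $\|\nabla^2f(x_0)\|\le M$, where $L,R,M>0$ are known.

### B. THE BREGMAN FLOW

The Euclidean flows in [3]–[5] have the form
$$\dot x=\frac at(z-x),\qquad \dot z=-c\,t^{p-1}\nabla f(x).\tag{1}$$
An implicit step from an extrapolated point $y$ solves $\nabla f(x)+\lambda(x-y)=0$. Its solution $x(\lambda)$ minimizes
$$F_\lambda(x)=f(x)+\tfrac\lambda2\|x-y\|^2 .$$
If $f\in\mathcal F_3(L)$, then $F_\lambda\in\mathcal F_3(L)$. We use three standard properties of resolvents: $\|x(\lambda)-x^*\|\le\|y-x^*\|$, $\|x(\lambda)-y\|\le\|y-x^*\|$, and $\lambda\|x(\lambda)-y\|$ is nondecreasing in $\lambda$.

### C. TAYLOR INEQUALITIES

The following use of convexity to control the third derivative goes back to [16].

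*Lemma 4:* Let $F\in\mathcal F_3(L)$ and $H=\nabla^2F(x)$. Then
$$\big|F(x+h)+F(x-h)-2F(x)-H[h]^2\big|\le L\|h\|^4,\tag{2}$$
$$\nabla^2F(x+h)\preceq 2H+L\|h\|^2I,\tag{3}$$
$$\|\nabla F(x+h)-\nabla F(x)-Hh\|\le L\|h\|^3+\|h\|\sqrt{L\,H[h]^2}.\tag{4}$$

*Proof:* Add the Taylor expansions at $\pm h$, so that the odd terms cancel. For $F$ this gives (2). For $\nabla^2F$ it gives (3), because $\nabla^2F(x-h)\succeq0$. For a unit vector $w$ and every real $t$,
$$0\le\nabla^2F(x+tw)[h]^2\le H[h]^2+tD^3F(x)[w,h,h]+\tfrac L2t^2\|h\|^2 .$$
The discriminant is nonpositive, so $\|D^3F(x)[h,h]\|\le\|h\|\sqrt{2L\,H[h]^2}$. Expanding $\nabla F$ now gives (4). ■

## III. CONVERGENCE ANALYSIS

The algorithm uses the following approximate implicit step, which is constructed in Section IV.

*Proposition 5:* Let $f\in\mathcal F_3(L)$ have a minimizer $x^*$. Let $y\in\mathbb R^d$, $r>0$ and $m\ge1$, and put
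$$\bar\lambda=Lr^2/m^4,\qquad G=4\bar\lambda r,\qquad \ell_y=\log\log\big(16m+\|\nabla f(y)\|/(\bar\lambda r)\big).$$
With $O(\ell_y)$ Hessians and $O(m+\ell_y)$ gradients, one can compute a point $x=\mathrm{Step}(y,r,m)$ whose gradient $g=\nabla f(x)$ satisfies the following.

(i) $\|x-x^*\|\le\|y-x^*\|+r$ and $\langle g,x-y\rangle\le Gr/2$.

(ii) If $\|g\|>G$, then $\langle g,x-y\rangle\le-r\|g\|$.

(iii) If $\|y-x^*\|\le r$, then $\|g\|\le G$.

**Algorithm 1** Computation of $\{x_k\}$ with work parameter $m\ge1$

Set $z_0=x_0$. Let $\Pi$ be the projection onto the ball of radius $R$ about $x_0$. For $k=0,1,\dots$:

1. Set $\tau_k=80/(k+80)$, $r_k=R\tau_k^{3/2}$ and $G_k=4Lr_k^3/m^4$.
2. Set $y_k=(1-\tau_k)x_k+\tau_kz_k$ and $\tilde x_k=\mathrm{Step}(y_k,r_k,m)$.
3. Set $g_k=\nabla f(\tilde x_k)$ and $\gamma_k=G_k/\max\{G_k,\|g_k\|\}$.
4. Set $x_{k+1}=(1-\gamma_k)x_k+\gamma_k\tilde x_k$ and $z_{k+1}=\Pi\big(z_k-\frac{r_k}{\tau_kG_k}\gamma_kg_k\big)$.

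The coefficients are those of (1) with $t=k+80$, $a=80$ and $p=5$. The factor $\gamma_k$ is a form of the momentum damping of [9].

Define the Lyapunov function
$$\mathscr E_k=f(x_k)-f^*+\beta_k\|z_k-x^*\|^2,\qquad \beta_k=\frac{\epsilon_k}{16R^2},\qquad \epsilon_k=\frac{32LR^4\tau_k^5}{m^4}.$$

*Lemma 6:* Under Assumption 3, $\mathscr E_k\le\epsilon_k$ for every $k\ge1$.

*Proof:* We omit the index $k$ from the parameters and from $g_k$. They satisfy $\beta=\tau^2G/(2r)$ and $Gr=\tau\epsilon/8$. Convexity gives
$$f(\tilde x_k)\le(1-\tau)f(x_k)+\tau f^*+\langle g,\tilde x_k-y_k\rangle+\tau\langle g,z_k-x^*\rangle .$$
Since $\Pi$ is nonexpansive and $\|\gamma g\|\le G$,
$$\gamma\tau\langle g,z_k-x^*\rangle\le\beta\big(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big)+Gr/2 .$$
Using convexity once more and $\beta_{k+1}\le\beta_k$, we obtain
$$\mathscr E_{k+1}\le\mathscr E_k-\gamma\tau\big(f(x_k)-f^*\big)+\gamma\langle g,\tilde x_k-y_k\rangle+Gr/2 .$$

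If $\gamma<1$, Proposition 5(ii) yields $\mathscr E_{k+1}\le\mathscr E_k-\tau\epsilon/16$. If $\gamma=1$, Proposition 5(i) and $\beta\|z_k-x^*\|^2\le\epsilon/4$ yield
$$\mathscr E_{k+1}\le(1-\tau)\mathscr E_k+\tfrac38\tau\epsilon .$$
In either case, $\mathscr E_k\le\epsilon_k$ implies
$$\mathscr E_{k+1}\le\Big(1-\frac5{k+80}\Big)\epsilon_k\le\epsilon_{k+1}.$$
At $k=0$ we have $\tau=1$, and $\gamma=1$ by Proposition 5(iii). Hence $\mathscr E_1\le\frac38\epsilon_0\le\epsilon_1$, which starts the induction. ■

*Theorem 7:* Let Assumption 3 hold.

(a) Algorithm 1 satisfies
$$f(x_k)-f^*\le\frac{32LR^4}{m^4}\Big(\frac{80}{k+80}\Big)^5,\qquad k\ge1 .$$
Each of its first $k$ steps uses $O(\ell_k)$ Hessians and $O(m+\ell_k)$ gradients, where $\ell_k=\log\log(16mk+M/(LR^2))$.

(b) Let $\ell=\log\log(16N+M/(LR^2))$. There is an absolute constant $C$ such that, for $C\ell\le J\le N$, a deterministic $(N,J)$-method of order $2$ achieves, in every dimension,
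$$f(\hat x)-f^*\le\frac{C\,\ell\,LR^4}{N^4J}.\tag{5}$$

*Proof:* The error bound in (a) is Lemma 6. By Proposition 5(i),
$$\|x_{k+1}-x^*\|\le\max\{\|x_k-x^*\|,2R\}+r_k .$$
Since $\sum_kr_k=O(R)$, every $y_k$ lies within $O(R)$ of $x^*$. Then (3) gives $\|\nabla f(y_k)\|=O(MR+LR^3)$. At step $k$ we have $\bar\lambda r_k=LR^3\tau_k^{9/2}/m^4$, so Proposition 5 gives the stated cost.

For (b), run $K=\lfloor J/(C_1\ell)\rfloor$ steps with $m=N/(C_1K)$, where $C_1$ is a large constant and $C\ge C_1$. Then $K\ge1$, $m\ge\ell\ge1$ and $mK\le N$, so both budgets are respected. The error is $O(LR^4m^{-4}K^{-5})=O(LR^4N^{-4}K^{-1})$. ■

The strongly convex case considered in [5] is a consequence.

*Corollary 8:* Suppose in addition that $f$ is $\mu$-strongly convex. Let $0<\varepsilon<1$, $Q=1+LR^2/\mu$ and $\ell'=\log\log(16Q/\varepsilon+M/(LR^2))$. Error $\varepsilon\mu R^2$ can be reached with $O(\ell')$ Hessians and $O(Q^{1/4}+\ell')$ gradients.

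*Proof:* One step with $m=Q^{1/4}$ gives error at most $\Delta=32\mu R^2$. Apply Lemma 13 below to $F=f$, with $\kappa\le3Q^{1/4}$ and $W=32/\varepsilon$. ■

## IV. COST OF THE IMPLICIT STEP

In Lemmas 9–13, $F\in\mathcal F_3(L)$ is $\lambda$-strongly convex with minimum $F^*$. We are given a point $a$ and a number $\Delta>0$ with $F(a)-F^*\le\Delta$. Put
$$\rho=\Big(\frac\Delta L\Big)^{1/4},\qquad \kappa=\frac{(L\Delta)^{1/4}}{\sqrt\lambda},\qquad H=\nabla^2F(a),\qquad B=\frac H\Delta+\frac I{\rho^2}.$$
This one Hessian defines the normalized function
$$\phi(u)=\big(F(a+B^{-1/2}u)-F^*\big)/\Delta .$$
It is convex and nonnegative, and $\phi(0)\le1$.

*Lemma 9:* The minimizer $u^*$ of $\phi$ satisfies $\|u^*\|\le D:=9(1+\kappa)$. Moreover, for all $u$ and $v$,
$$\phi(u)\le4\max\{1,\|u\|\}^4,\tag{6}$$
$$\nabla^2\phi(u)[v]^2\le\phi(u+v)+\phi(u-v)+\|v\|^4 .\tag{7}$$

*Proof:* For $h=B^{-1/2}u$ we have $H[h]^2\le\Delta\|u\|^2$ and $L\|h\|^4\le\Delta\|u\|^4$. Thus (6) and (7) follow from (2) and $\phi\ge0$.

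Let $e=B^{-1/2}u^*$. Strong convexity gives $\|e\|\le\sqrt2\kappa\rho$. Set $h=e/(3(1+\kappa))$, so that $\|h\|\le\rho/2$. By convexity, the numbers $F_j=F(a+jh)-F^*$ lie in $[0,\Delta]$ for $j=0,1,2,3$.

The difference formula $2F_0-5F_1+4F_2-F_3$ for $H[h]^2$ is exact on cubics. Its error here is at most $150L\|h\|^4/24\le\Delta$. Hence $H[h]^2\le7\Delta$ and $B[h]^2\le9$, which gives $\|u^*\|\le D$. ■

*Lemma 10:* The point $a^+=a-(\Delta B)^{-1}\nabla F(a)$ satisfies $\|\nabla F(a^+)\|\le84\kappa\sqrt{\lambda\Delta}$.

*Proof:* Convexity and (6) give $\|\nabla\phi(0)\|\le4$. Thus $h=a^+-a=-B^{-1/2}\nabla\phi(0)$ satisfies $\|h\|\le4\rho$ and $H[h]^2\le16\Delta$. Also $\nabla F(a)+Hh=-\Delta\rho^{-2}h$. By (4), $\|\nabla F(a^+)\|\le(4+64+16)\Delta/\rho$. Finally, $\Delta/\rho=\kappa\sqrt{\lambda\Delta}$. ■

Inequality (7) bounds the curvature at a point once $\phi$ is bounded on a ball around it. We obtain such a bound from the value of $\phi$ slightly farther along the same ray. For $0<\delta\le1$, let $s=\lceil\log_2D\rceil$ and define nodes and weights
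$$c_i=1-\delta2^{-i},\qquad b_i=2^{-11i}\Big/\sum_{j=1}^s2^{-11j}.$$
Set
$$\psi_i(u)=b_i\phi(c_iu),\qquad \Psi=\sum_{i=1}^s\psi_i,\qquad \bar c=\sum_{i=1}^sb_ic_i,\qquad\Lambda=2^{26}\delta^{-3}.$$
Convexity gives
$$\Psi(0)\le1,\qquad\Psi(u^*)\le\delta/2,\qquad\phi(\bar cu)\le\Psi(u).\tag{8}$$

*Lemma 11:* If $\|u\|\le D$ and $\Psi(u)\le2$, then for $1\le i\le s$ we have $\nabla^2\psi_i\preceq16^{-i}\Lambda I$ on the ball of radius $4^i$ about $u$.

*Proof:* Note that $2^{-11i}\le b_i\le2^{11-11i}$. We have $\phi(c_{i+1}u)\le2^{11i+12}$. For $i<s$ this follows from $\Psi(u)\le2$, and for $i=s$ from (6).

Let $\theta=1-c_i/c_{i+1}$, so that $\theta\ge\delta2^{-i-1}$. For $\|h\|\le2\cdot4^i$, convexity and (6) give
$$\phi(c_iu+h)\le(1-\theta)\phi(c_{i+1}u)+\theta\phi(h/\theta)\le2^{11i+12}+2^{11i+9}\delta^{-3}\le2^{11i+13}\delta^{-3}.$$
Apply (7) with $\|v\|=4^i$. Within distance $4^i$ of $c_iu$, this gives $\nabla^2\phi\preceq16^{-i}2^{11i+15}\delta^{-3}I$. Multiplying by $b_ic_i^2$ proves the claim. ■

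Since the curvatures decay geometrically, later stages can be evaluated less often, in the spirit of gradient sliding [21].

*Lemma 12:* For $0<\delta\le1$, one Hessian and $O(1+\kappa\delta^{-3})$ gradients suffice to find $a'$ with $F(a')-F^*\le\delta\Delta$.

*Proof:* Lemma 10 and strong convexity give $F(a^+)-F^*\le(60\kappa)^2\Delta$. We may therefore assume that $60\kappa>\sqrt\delta$.

*The iteration.* Let $\omega=\sqrt{\delta/\Lambda}/(6D)$ and $u_0=v_0=0$. At each time $n$ divisible by $2^i$, stage $i$ begins a block of length $2^i$. At that time we set
$$w_i=v_n+(1-\omega)^{2^i}(u_n-v_n)$$
and let $l_i$ be the affine tangent of $\psi_i$ at $w_i$. Let $l^n\le\Psi$ be the sum of the tangents in force at time $n$. Define
$$v_{n+1}=\arg\min_{\|v\|\le D}\big\{l^n(v)+\Lambda\omega\|v-v_n\|^2\big\},\qquad u_{n+1}=(1-\omega)u_n+\omega v_{n+1}.$$
We prove by induction that
$$\Psi(u_n)\le(1-\omega)^n+3\delta/4.\tag{9}$$
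This holds at $n=0$. Suppose it holds before time $n$. Then Lemma 11 applies at $u_0,\dots,u_{n-1}$.

*One step.* Write $e_k=\|v_k-u^*\|^2$ and $\xi_k=\|v_{k+1}-v_k\|^2$. The optimality of $v_{k+1}$ and (8) give
$$l^k(u_{k+1})\le(1-\omega)l^k(u_k)+\omega\delta/2+\Lambda\omega^2(e_k-e_{k+1}-\xi_k).\tag{10}$$

*Changing a tangent.* Consider a block of length $T=2^i$ that begins at $n_0<n$. The points $w_i,u_{n_0},\dots,u_{n_0+T}$ lie within $2D\omega T\le4^i$ of $u_{n_0}$. Therefore
$$\psi_i(u_k)\le l_i(u_k)+\tfrac12 16^{-i}\Lambda\|u_k-w_i\|^2,\qquad n_0\le k\le n_0+T.\tag{11}$$
At the end of the block,
$$u_{n_0+T}-w_i=\omega\sum_{j=1}^T(1-\omega)^{T-j}(v_{n_0+j}-v_{n_0}).$$
Its squared norm is at most $\omega^2T^3\sum_{k=n_0}^{n_0+T-1}\xi_k$. The next tangent lies below $\psi_i$. By (11), replacing the tangent therefore raises the model value at $u_{n_0+T}$ by at most
$$\tfrac12\Lambda\omega^2\,2^{-i}\sum_{k=n_0}^{n_0+T-1}\xi_k.\tag{12}$$

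*Summation.* Iterate (10) for $k<n$, inserting the increases (12). In (10), $\xi_k$ receives the weight $-\Lambda\omega^2(1-\omega)^{n-1-k}$. For each $i$, it occurs in at most one increase, at most $2^i$ steps later. Since $(1-\omega)^{2^s}\ge1/2$ and $\sum_i2^{-i}\le1$, its total weight is nonpositive. Summation by parts gives
$$\sum_{k<n}(1-\omega)^{n-1-k}(e_k-e_{k+1})\le\max_ke_k\le4D^2 .$$
Consequently
$$l^{n-1}(u_n)\le(1-\omega)^n+\delta/2+4\Lambda\omega^2D^2 .$$
For the tangents in $l^{n-1}$ we have $\|u_n-w_i\|\le4D\omega2^i$. Thus (11) gives $\Psi(u_n)\le l^{n-1}(u_n)+3\Lambda\omega^2D^2$. Since $\Lambda\omega^2D^2=\delta/36$, (9) follows.

*Output and cost.* Take $n=\lceil\omega^{-1}\log(4/\delta)\rceil$ and $a'=a+\bar cB^{-1/2}u_n$. By (8) and (9), $F(a')-F^*\le\delta\Delta$. The number of gradients is at most
$$\sum_{i=1}^s(n2^{-i}+1)\le n+s=O\big((1+\kappa)\delta^{-5/2}\big).$$
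This is $O(\kappa\delta^{-3})$, because $60\kappa>\sqrt\delta$. ■

*Lemma 13:* Let $W\ge1$. A point with gap at most $\Delta/W$ can be found with $O(\log\log(16W))$ Hessians and $O(\kappa+\log\log(16W))$ gradients.

*Proof:* Let $W_0=1$ and $W_{i+1}=2W_i^{25/24}$. Apply Lemma 12 successively, with gap bound $\Delta/W_i$ and $\delta=W_i/W_{i+1}$. In this call the parameter $\kappa$ becomes $\kappa W_i^{-1/4}$, so it uses $O(1+\kappa W_i^{-1/8})$ gradients. We have $W_i\ge2^i$, and $W_i\ge W$ after $O(\log\log(16W))$ calls. ■

*Proof of Proposition 5:* We follow the path $x(\lambda)$, maintaining
$$F_{\lambda_j}(a_j)-\min F_{\lambda_j}\le\lambda_jr^2/2.\tag{13}$$
This implies $\|a_j-x(\lambda_j)\|\le r$. By strong convexity, (13) holds for $a_0=y$ and $\lambda_0=\max\{\bar\lambda,\|\nabla f(y)\|/r\}$.

Stop when $\lambda_j=\bar\lambda$ or $\|a_j-y\|\ge5r$. Otherwise put
$$W_j=\lambda_j/\bar\lambda,\qquad\theta=\max\big\{W_j^{-1},\tfrac12W_j^{-1/80}\big\},\qquad\lambda_{j+1}=\theta\lambda_j .$$
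Since $\|x(\lambda_j)-y\|\le6r$, we have $\|x(\lambda_{j+1})-y\|\le6r/\theta$. Therefore
$$F_{\lambda_{j+1}}(a_j)-\min F_{\lambda_{j+1}}\le\tfrac{\lambda_j}2r^2+\tfrac{\lambda_j}2\|x(\lambda_{j+1})-y\|^2\le19\lambda_jr^2\theta^{-2}.$$
With this gap bound, $\kappa=19^{1/4}mW_j^{-1/4}/\theta$. Lemma 12 with $\delta=\theta^3/38$ restores (13), using
$$O\big(1+mW_j^{-1/4}\theta^{-10}\big)=O\big(1+mW_j^{-1/8}\big)$$
gradients. Since $W_{j+1}=\max\{1,\frac12W_j^{79/80}\}$, there are $O(\ell_y)$ calls, and $\sum_jW_j^{-1/8}=O(1)$.

Let $\lambda$ be the final parameter. The gap bound (13) corresponds to $\kappa\le m$. Apply Lemma 13 with $W=(84m)^2$, followed by Lemma 10. Within the stated budget, this produces $x$ with $\|\nabla F_\lambda(x)\|\le\lambda r$.

It follows that $\|x-x(\lambda)\|\le r$, which proves the first part of (i). With $\sigma=\|x-y\|$, we also have
$$\langle g,y-x\rangle\ge\lambda\sigma(\sigma-r),\qquad\|g\|\le\lambda(\sigma+r).$$

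- If $\sigma\ge3r$, these inequalities give $\langle g,y-x\rangle\ge r\|g\|$.
- If $\sigma<3r$, the final $a_j$ satisfies $\|a_j-y\|<5r$, so $\lambda=\bar\lambda$. Hence $\|g\|\le G$ and $\langle g,x-y\rangle\le\bar\lambda r^2/4\le Gr/2$.

This proves (i) and (ii). If $\|y-x^*\|\le r$, then $\sigma\le2r$, which proves (iii). ■

## V. LOWER BOUNDS FOR RANDOMIZED METHODS

Auxiliary notation in this section is independent of Sections III and IV. We take $x_0=0$.

### A. MASKING A POLYNOMIAL CHAIN

Let $E_k\subset\mathbb R^n$ be the span of the first $k$ coordinate vectors, and let $\pi_k$ be the projection onto $E_k$. Fix oracle orders $r_1,\dots,r_T$ and integers $0=k_0\le k_1\le\dots\le k_T\le n$.

*Definition 14:* A polynomial $g$ on $\mathbb R^n$ is a *chain* for this schedule if, for each $t$, the polynomial $g-g\circ\pi_{k_t}$ and its derivatives up to order $r_t$ vanish on $E_{k_{t-1}}$.

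Let $m=\deg g$. On the polynomials of degree at most $m$ on $\mathbb R^d$, use the inner product for which the monomials $x^\alpha/\sqrt{\alpha!}$ are orthonormal. It is rotation invariant. The squared norm of a product of linear forms is the permanent of their Gram matrix, so
$$\Big\|\prod_{i=1}^l\langle a_i,\cdot\rangle\Big\|\le\sqrt{l!}\prod_{i=1}^l\|a_i\|.\tag{14}$$

Let $W$ be a standard Gaussian element of this space. Its part of degree $l$ has the law of $\langle Z_l,x^{\otimes l}\rangle/\sqrt{l!}$, where the tensor $Z_l$ has independent standard normal entries. A union bound over nets of the sphere shows that $Z_l$ has operator norm $O_l(\sqrt d)$ with probability tending to one. Hence, with probability tending to one as $d\to\infty$,
$$d^{-1/2}\|D^iW(x)\|\le C_m(1+\|x\|)^{m-i}\quad\text{for all }x\text{ and }0\le i\le m.\tag{15}$$

Let $U=(u_1,\dots,u_n)$ be an independent, uniformly distributed $d\times n$ matrix with orthonormal columns. For $\eta>0$, set
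$$P(x)=g(U^Tx)+\eta d^{-1/2}W(x).\tag{16}$$

*Lemma 15:* Let $g$ be a chain and let $d\ge2n$. Suppose that the $t$-th call of a randomized method returns the derivatives of $P$ up to order $r_t$ at an arbitrary point. Then its output after $T$ calls satisfies
$$\mathbb E\,\frac{\|(I-\pi_{k_T})U^T\hat x\|^2}{\|\hat x\|^2}\le\frac Cd,$$
with the convention $0/0=0$. The constant $C$ depends only on $g$, $n$, $\eta$ and the schedule.

*Proof:* Condition on the seed, and treat $\hat x$ as query $T+1$. Let $V_t$ be the span of the first $t$ queries. Write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and put
$$\zeta_t=\sum_{i>k_{t-1}}\|\Pi_{V_t}u_i\|^2 .$$
It suffices to bound $d\,\mathbb E\zeta_{T+1}$.

*A stronger oracle.* Choose orthonormal coordinates adapted to $V_1\subset\dots\subset V_t$. Let $S_t$ be the span of the monomials of degree at most $r_t$ in the variables orthogonal to $V_t$. The orthogonal complement of $S_t$ consists of the polynomials whose derivatives up to order $r_t$ vanish on $V_t$.

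Let $I_t$ be the orthogonal complement of $S_1+\dots+S_{t-1}$ in $S_1+\dots+S_t$. All these spaces are spanned by monomials in the chosen coordinates, so $I_t\subset S_t$. Put $Y_t=\Pi_{I_t}P$. The $t$-th answer is obtained by differentiating $Y_1+\dots+Y_t$. In particular, $V_t$ and $I_t$ are functions of $Y_1,\dots,Y_{t-1}$.

The spaces $I_t$ are mutually orthogonal. Given $U,Y_1,\dots,Y_{t-1}$, the variable $Y_t$ is therefore Gaussian on $I_t$. Its mean is $\Pi_{I_t}g(U^T\cdot)$, and its covariance is $\eta^2/d$ times the identity.

*A reference law.* Define a law $\mathbb Q$ by the same recursion, with the mean replaced by $\Pi_{I_t}g(\pi_{k_t}U^T\cdot)$. Let $\mathcal K_t$ be the relative entropy of the true law of $(U,Y_1,\dots,Y_t)$ with respect to its law under $\mathbb Q$. Then $\mathcal K_0=0$.

By Definition 14, each monomial of $h_t=g-g\circ\pi_{k_t}$ has degree greater than $r_t$ in the variables with index $i>k_{t-1}$. In $h_t(U^T\cdot)$, replace each such $u_i$ by $u_i-\Pi_{V_t}u_i$. The resulting polynomial is orthogonal to $S_t$. Making the replacements one factor at a time and using (14), we obtain
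$$\|\Pi_{I_t}h_t(U^T\cdot)\|^2\le C_1\zeta_t,$$
where $C_1$ does not depend on $d$. The chain rule for relative entropy gives
$$\mathcal K_t\le\mathcal K_{t-1}+\frac{C_1}{2\eta^2}\,d\,\mathbb E\zeta_t.\tag{17}$$

*Bounding the overlap.* Under $\mathbb Q$, the conditional law of $Y_1,\dots,Y_{t-1}$ given $U$ depends only on $u_1,\dots,u_{k_{t-1}}$. Given these columns and observations, any later column $u_i$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. Let $\gamma$ be a standard Gaussian vector in that subspace. Jensen's inequality in the variable $\|\gamma\|^2$ gives
$$\mathbb E_{\mathbb Q}\exp\big(d'\|\Pi_{V_t}u_i\|^2/4\big)\le\mathbb E_{\mathbb Q}\exp\big(\|\Pi_{V_t}\gamma\|^2/4\big)\le2^{t/2}.$$
Apply the entropy inequality $\mathbb EX\le\mathcal K_{t-1}+\log\mathbb E_{\mathbb Q}e^X$ and sum over $i$. This yields
$$d\,\mathbb E\zeta_t\le8n(\mathcal K_{t-1}+t).\tag{18}$$
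By induction, (17) and (18) bound $\mathcal K_T$ and $d\,\mathbb E\zeta_{T+1}$ independently of $d$ and of the method. ■

### B. A BLOCK CHAIN

Let $q\ge2$, $\nu=q+1$ and $1\le J\le N$. Choose integers $b\ge N/J$ and $K\ge4J$, and put $n=Kb+1$. For $\xi\in\mathbb R^n$, write $t_j=\xi_{(j-1)b+1}$ for $1\le j\le K+1$. Given $0\le\sigma_j\le\sqrt b$ and $\gamma>0$, define linear maps $A_j$ and a convex function $g$ by
$$\|A_j\xi\|^2=\frac{\sigma_j^2t_j^2}b+\sum_{i=(j-1)b+1}^{jb}(\xi_i-\xi_{i+1})^2,\qquad g(\xi)=\sum_{j=1}^K\|A_j\xi\|^\nu-\gamma b^{-\nu/2}\xi_1.\tag{19}$$
This is a block version of the chain in [16]. Note that
$$\sum_j\|A_jh\|^\nu\le\Big(\sum_j\|A_jh\|^2\Big)^{\nu/2}\le5^{\nu/2}\|h\|^\nu.\tag{20}$$
For fixed $t_1,\dots,t_{K+1}$, the minimum of $g$ is attained by linear interpolation. It equals $b^{-\nu/2}\Phi(t)$, where
$$\Phi(t)=\sum_{j=1}^K\big(\sigma_j^2t_j^2+(t_j-t_{j+1})^2\big)^{\nu/2}-\gamma t_1.\tag{21}$$

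*Proposition 16:* Suppose that $g$ has a minimizer $\xi^*$ with $\|\xi^*\|\le R_0$, where $R_0\ge1$, and that
$$\inf_{E_{4Jb}}g\ge\min g+\Gamma\quad\text{for some }\Gamma>0 .$$
If $\nu$ is odd, suppose also that $\gamma\le\nu$. Let $L,R,M>0$, and let $d$ be sufficiently large in terms of these data. For every randomized $(N,J)$-method of order $q$, there is $f\in\mathcal F_q(L)$ with $\|x^*\|\le R$ and $\|\nabla^2f(0)\|\le M$ such that
$$\Pr\big[f(\hat x)-f^*\ge c_qLR^\nu\,\Gamma/R_0^\nu\big]\ge1/2 .$$
Here $c_q>0$ depends only on $q$. If $\nu$ is even, $f$ can be taken to be a strongly convex polynomial of degree $\nu$.

*Proof:* The constants $C,C_2,C_3$ below depend only on $q$.

*The schedule.* As in [15], insert dummy calls so that the method runs in $2J$ rounds. Each round consists of $b$ first-order calls followed by one call of order $q$. This is possible because fewer than $N/b+J+1\le2J+1$ rounds are needed. Increase $k_t$ by $1$ at a first-order call and by $b$ at a call of order $q$. Then $k_T=4Jb$.

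Let $\varphi(w)$ be a polynomial in $\|w\|^2$ whose derivatives up to order $q$ vanish at zero. Then
$$\tilde g(\xi)=\sum_j\varphi(A_j\xi)-\gamma b^{-\nu/2}\xi_1$$
is a chain for this schedule. For a first-order call, note that each $A_j^TA_j$ is tridiagonal, so $\nabla\tilde g(E_k)\subset E_{k+1}$. For a call of order $q$, a block starting at an index at most $k$ involves only the first $k+b$ coordinates. For every other block, both $A_j$ and $A_j\pi_{k+b}$ vanish on $E_k$.

Let $P$ be defined by (16) with $\tilde g$ in place of $g$. The objectives below are obtained from $P$ by adding and multiplying by known functions, so Lemma 15 applies to them. Fix any $R_1$ independent of $d$. The function $g$ is uniformly continuous on bounded sets. By Markov's inequality, with probability tending to one,
$$\|\hat x\|>R_1\qquad\text{or}\qquad g(U^T\hat x)\ge\min g+3\Gamma/4.\tag{22}$$
From now on we work on the event (15).

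*Even $\nu$.* Take $\varphi(w)=\|w\|^\nu$, so that $\tilde g=g$. Set
$$f(x)=g(U^Tx)+\eta\Omega(x),\qquad\Omega(x)=d^{-1/2}W(x)+C_2(1+\|x\|^2+\|x\|^\nu).$$
For large $C_2$, (15) gives $\nabla^2\Omega\succeq I$ and $\|x\|^\nu\le\Omega(x)\le C(1+\|x\|^\nu)$. For $\eta\le1$, (20) gives $f\in\mathcal F_q(C)$.

Comparing $x^*$ with $U\xi^*$ gives $\Omega(x^*)\le\Omega(U\xi^*)$, so $\|x^*\|\le CR_0$. For small $\eta$, the same comparison gives $f^*\le\min g+\Gamma/4$. Now (22) with $R_1=(\Gamma/\eta)^{1/\nu}$ implies $f(\hat x)-f^*\ge\Gamma/2$.

*Odd $\nu$.* We first approximate $\|w\|^\nu$. Let $\psi$ be the even polynomial whose derivatives up to order $q$ vanish at zero and for which $\psi^{(\nu)}(t)$ is the multiple of
$$\int_0^t\big(1-s^2/(7R_0)^2\big)^l\,ds$$
that equals one at $t=7R_0$. On $[-7R_0,7R_0]$, the polynomial $\psi$ is convex and $|\psi^{(\nu)}|\le1$. It tends uniformly to $|t|^\nu/\nu!$ as $l\to\infty$.

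Define $\varphi(w)=c\int_0^{2\pi}\psi(\|w\|\cos\theta)\,d\theta$, with $c=c(\nu)$ chosen so that $\varphi(w)\to\|w\|^\nu$. This is a polynomial in $\|w\|^2$. On each plane through the origin, it is a constant multiple of the average of $\psi(\langle e,w\rangle)$ over the unit vectors $e$ of that plane. Every line lies in such a plane. Hence $\varphi$ is convex with $\|D^\nu\varphi\|\le C$ on the ball of radius $7R_0$.

Consequently, on the ball of radius $3R_0$, the function $\tilde g$ is convex and $\|D^i\tilde g\|\le CR_0^{\nu-i}$ for $0\le i\le\nu$. Fix $l$ so that $|\tilde g-g|\le\Gamma/16$ there. Given a small $\eta'>0$, choose $\eta$ so that the noise in (16) and its first $\nu$ derivatives have norm at most $\eta'$ on the ball of radius $3R_0$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\Xi$ be smooth and convex, zero on $[0,1]$ and affine on $[4,\infty)$, with $\Xi''>0$ on $(1,4)$. Set
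$$f(x)=\chi\Big(\frac{\|x\|}{R_0}\Big)\big(P(x)+\eta'\|x\|^2\big)+C_3R_0^\nu\,\Xi\Big(\frac{\|x\|}{R_0}\Big).\tag{23}$$
The first term is convex for $\|x\|\le2R_0$. On the shell $2R_0\le\|x\|\le3R_0$, its value is $O(R_0^\nu)$ and its Hessian is $O(R_0^{\nu-2})$. For large $C_3$, it follows that $f\in\mathcal F_q(C)$, and that $f\ge0\ge\min g+\Gamma$ outside the ball of radius $2R_0$.

For small $\eta'$, we have $f\ge g(U^T\cdot)-\Gamma/8$ inside that ball, and $f(U\xi^*)\le\min g+\Gamma/8$. Thus $\|x^*\|\le2R_0$. Now (22) with $R_1=2R_0$ again gives $f(\hat x)-f^*\ge\Gamma/2$.

*Conclusion.* For large $d$, the events (15) and (22) hold together with probability at least $1/2$. Hence some fixed $(U,W)$ satisfying (15) makes (22) hold with probability at least $1/2$ over the seed. The Hessian at zero can be made arbitrarily small by the choice of $\eta$ and $\eta'$. Rescaling the argument and the values by fixed factors gives the prescribed $L$, $R$ and $M$, and the stated error. ■

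### C. THE LIMITS OF ACCELERATION

*Theorem 17:* Let $q\ge2$, $1\le J\le N$ and $L,R,M>0$, and let $d$ be sufficiently large in terms of these parameters. For every randomized $(N,J)$-method of order $q$, there is $f\in\mathcal F_q(L)$ with $\|x_0-x^*\|\le R$ and $\|\nabla^2f(x_0)\|\le M$ such that, with probability at least $1/2$,
$$f(\hat x)-f^*\ge\frac{c_q\,LR^{q+1}}{N^{q+1}J^{(q-1)/2}}.\tag{24}$$
For odd $q$, $f$ can be taken to be a strongly convex polynomial of degree $q+1$. In particular, for $q=3$ the bound is $cLR^4N^{-4}J^{-1}$ on quartic polynomials, and it applies to all methods of order $2$.

*Proof:* In (19), take $b=\lceil N/J\rceil$, $K=8J$, $\gamma=\nu$, $\sigma_K=1$ and $\sigma_j=0$ for $j<K$. We use the inequality $|s|^\nu-\nu s\ge-q$.

Writing $t_1=\sum_{j<K}(t_j-t_{j+1})+t_K$ in (21) gives $\Phi\ge-Kq$. Equality holds for $t_j=K+1-j$ $(j\le K)$ and $t_{K+1}=1$. We may thus take $R_0=K\sqrt n$.

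On $E_{4Jb}$ we have $t_1=\sum_{j\le4J}(t_j-t_{j+1})$, so $\Phi\ge-4Jq$. Hence Proposition 16 applies with $\Gamma=4Jq\,b^{-\nu/2}$. The ratio $\Gamma/R_0^\nu$ is of order $J^{1-3\nu/2}b^{-\nu}$. Since $b\le2N/J$, this gives (24). ■

The next result shows that a doubly logarithmic threshold on $J$ in Theorem 7(b) is necessary.

*Theorem 18:* For $q=3$, Theorem 17 also holds with the right side of (24) replaced by
$$c^JLR^4N^{-4+81^{-J}},$$
where $c>0$ is absolute. Consequently, a dimension-free expected error of $O(LR^4N^{-4})$ on convex quartics satisfying Assumption 3 requires $J=\Omega(\log\log N)$.

*Proof:* Take $b=N$, $K=4J$ and $\sigma_j=N^{3^{-j}}$. If $\sigma_K<2$, the claim follows from Theorem 17. Assume that $\sigma_K\ge2$.

Let $V_j$ be the minimum of the sum of terms $j,\dots,K$ in (21), subject to $t_j=1$. Let $V_j'$ be the same minimum with the additional constraint $t_{K+1}=0$. Then $V_K=\sigma_K^4$ and $V_K'=(\sigma_K^2+1)^2$. By homogeneity, both sequences obey the recursion
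$$V_j=\min_{0\le t\le1}\big\{(\sigma_j^2+(1-t)^2)^2+V_{j+1}t^4\big\}.$$
Taking $t=0$ for the upper bound, we see that $\sigma_j^4\le V_j\le V_j'\le2\sigma_j^4$. In particular, $V_{j+1}'\le\sigma_{j+1}^6=\sigma_j^2$.

At the minimizer $t$ in the recursion for $V_j'$, stationarity gives
$$\sigma_j^2(1-t)\le V_{j+1}'t^3\le\sigma_j^2t .$$
Thus $t\ge1/2$. Using this $t$ in the recursion for $V_j$ gives $V_j'-V_j\ge(V_{j+1}'-V_{j+1})/16$. Hence $V_1'-V_1\ge16^{-K}\sigma_K$.

Choose $\gamma=4V_1'$. On $E_{4Jb}$ we have $t_{K+1}=0$, and the minimum of $\Phi$ is $-3V_1'$. The unrestricted minimum is at most $V_1-4V_1'$. It is attained with $t_1=(V_1'/V_1)^{1/3}\le2$ and $0\le t_{j+1}\le t_j$. Proposition 16, with $\Gamma=N^{-2}16^{-K}\sigma_K$ and $R_0=2\sqrt n$, gives the bound.

An error of $O(LR^4N^{-4})$ then forces $\log N=O(J\,81^J)$, which proves the last claim. ■

*Remark 19:* The cutoff (23) also works for $\nu=4$, with $\varphi(w)=\|w\|^4$. It gives hard $C^\infty$ functions satisfying $\|D^if\|\le C_iLR^{4-i}$ on all of $\mathbb R^d$ for every $i\ge1$. The lower bounds for $q=3$ therefore persist, up to constants, under global bounds on any finite number of derivatives, as assumed in [5].

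*Corollary 20:* Consider randomized methods of order $2$ whose expected error guarantees hold under Assumption 3 in every dimension.

(a) Suppose that the first $k$ steps use $O(k^\alpha)$ gradients and $O(k^\beta)$ Hessians, where $0\le\beta\le\alpha$. A uniform error bound $O(k^{-p})$ requires $p\le4\alpha+\beta$, even on quartic polynomials. In particular, boundedly many evaluations per step force $p\le5$.

(b) Suppose that a Hessian costs $\bar d\ge1$ gradients, that $M\le LR^2$, and that $Q=LR^4/\epsilon\ge C\bar d^{\,4}$ for a large absolute constant $C$. The least worst-case cost of error $\epsilon$ lies between constant multiples of $(\bar dQ)^{1/5}$ and $(\bar dQ)^{1/5}\log\log Q$.

*Proof:* Part (a) is Theorem 17 with $q=3$. For the upper bound in (b), use Theorem 7(a) with $m=\bar d$ and $k=O((Q/\bar d^{\,4})^{1/5})$.

For the lower bound, let a method have cost at most $S$, and put $S'=\max\{S,\bar d\}$. Theorem 17 with $N=\lfloor S'\rfloor$ and $J=\lfloor S'/\bar d\rfloor$ gives $S'^5\ge c\bar dQ$. For large $C$ this forces $S'>\bar d$, so $S'=S$. ■

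## VI. CONCLUSION AND DISCUSSION

For convex functions with a Lipschitz third derivative and a bounded initial Hessian, the best dimension-free error is $LR^4N^{-4}J^{-1}$, up to the factor $\ell$, throughout the range $C\ell\le J\le N$. The upper bound is attained by a deterministic implicit method. The lower bound holds for randomized methods on quartic polynomials. Implicit steps thus give a substantial gain with very few Hessians. However, a rate $k^{-p}$ with $p>5$ must be paid for by a growing number of evaluations per step, whatever the order and stability of the integrator.

These are oracle complexity results in exact arithmetic. The constants in Section IV are large, and no practical efficiency is claimed. The masking argument needs a dimension at least exponential in $N$.

Three questions remain. The first is whether the factor $\ell$ in (5) can be removed when $J$ is much larger than $\ell$. The second is whether (24) holds for randomized methods in polynomial dimension. The third is whether (24) is sharp for $q\ge4$ and $J\ll N$, where we have proved no matching upper bound.
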